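\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\hel}{\mathrm{H}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spt}{\operatorname{spt}}

\begin{document}
\title[Fisher information regularization for general ground costs]{The sharp rate of Fisher information regularization for histograms and uniformly convex ground costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li, Yin and Osher proposed adding $\beta^2$ times the Fisher information to the Benamou--Brenier action of a general Lagrangian. They asked how this affects the minimal value and the minimizer as $\beta\to0$. We answer the question for the continuous problem. The Lagrangian is any smooth function whose Hessian lies between two positive constants. The two densities are compactly supported, piecewise smooth and bounded below on their supports, which includes all histograms. The value changes by $O(\beta^{3/2})$, and the density path changes by $O(\beta^{1/4})$ in Hellinger distance, uniformly in time. Both orders are attained whenever the unregularized path carries a jump inside the domain. The supports need not be convex or connected, the cost needs no curvature condition, and the optimal map may be discontinuous. The main step is a regularity theorem for the unregularized problem: under the same assumptions, the square root of the interpolating density has half a derivative in the Besov sense.
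\end{abstract}
\maketitle

\section{Introduction}
Regularization makes optimal transport easier to compute, at the price of a bias. Li, Yin and Osher \cite{LYO} added a multiple $\beta^2$ of the Fisher information to the dynamical problem of Benamou and Brenier \cite{BB}. After discretization this gives a smooth, strictly convex program, which they solved by Newton's method. They observed that the same term can be added for a general ground cost. In their final section they asked what it then does to the minimal value and to the minimizer when $\beta$ tends to zero.

For the quadratic cost, the regularized problem is equivalent to the Schr\"odinger bridge, and hence to entropic optimal transport \cite{CGP,GT}. Its bias is $o(\beta)$ under mild assumptions \cite{EMR}. It is $O(\beta^2)$ when the Fisher information is integrable along the optimal path \cite{Chizat,CT,MTV}. This condition fails for the simplest images, such as a translated square. For other costs there is a second difficulty. The equivalence with entropic transport is lost, so the first order theory of the static entropic cost \cite{CGN,CPT,NPPT} does not apply. In addition, the optimal map can be discontinuous, either because the supports are not convex \cite{Caf} or because the cost violates the Ma--Trudinger--Wang condition \cite{Loeper}.

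In this paper we find the sharp rate for smooth, uniformly convex Lagrangians of quadratic growth and for piecewise smooth densities that are bounded below on their compact supports. The precise assumptions are (A1) and (A2) in section 2. There are three conclusions.
\begin{itemize}
\item[(1)] The bias is at most $C\beta^{3/2}$. Every frame of the regularized path is within $C\beta^{1/4}$ of the true frame in Hellinger distance, and hence in $L^1$.
\item[(2)] Matching lower bounds hold as soon as the true path has a jump inside the domain. This occurs for every admissible Lagrangian.
\item[(3)] At each intermediate time, the true density $\rho_t$ satisfies $\sqrt{\rho_t}\in B^{1/2}_{2,\infty}$. In this scale, all singularities of the optimal map together are no worse than one jump across a hypersurface.
\end{itemize}
To our knowledge, these statements are new for general histograms even when the cost is quadratic.

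The proof builds on several known ideas. De Philippis and Figalli \cite{DPF} showed that optimal maps for general costs are smooth outside a closed null set. We use their local theorem, together with Savin's \cite{Savin}, and we measure how far the smooth region extends around a typical point. Combining a local theorem with a weak type estimate follows Armstrong, Silvestre and Smart \cite{ASS}. The coordinates are those of Figalli, Kim and McCann \cite{FKM}. Our competitor is a mollified path, and the treatment of its commutator is related to \cite{DL,AT}. The new ingredients are a linear tail bound for an affine invariant regularity scale, valid up to the jumps of the data, and a correction of the mollified flux whose cost is controlled by the density alone.

Section 2 recalls the two problems and the results we quote. Section 3 states and proves the theorems. Section 4 gives examples, and section 5 discusses what remains open.

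\section{Review}
Let $\Omega$ be either $\R^d$ or $[0,1]^d$. The ground cost is $L(y-x)$, and $\rho^0,\rho^1$ are probability densities on $\Omega$, extended by zero. We assume the following throughout.
\begin{itemize}
\item[(A1)] $L\in C^\infty(\R^d)$ and $\lambda I\le D^2L\le\Lambda I$, with $\lambda>0$.
\item[(A2)] $\rho^0$ and $\rho^1$ have compact support. There are finitely many $g_j\in C^\infty(\R^d)$, with $\nabla g_j\ne0$ on $\{g_j=0\}$, such that the following holds for $\Sigma=\bigcup_j\{g_j=0\}$. On each component of $\R^d\setminus\Sigma$, each $\rho^i$ is either zero or positive and smooth. The function $\log\rho^i$ and each of its derivatives are bounded on $\{\rho^i>0\}\setminus\Sigma$.
\end{itemize}
A \emph{histogram} is a density that is constant on each cell of a finite rectangular grid. Empty cells are allowed. Any two histograms satisfy (A2).

Constants $c,C>0$ depend only on $d,L,\rho^0,\rho^1$. We write $\tau=t(1-t)$ and $\hel(\rho,\rho')=\|\sqrt\rho-\sqrt{\rho'}\|_{L^2}$.

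An \emph{admissible path} is a weakly continuous curve of densities $\tilde\rho_t$ on $\Omega$ from $\rho^0$ to $\rho^1$, with a flux $\tilde m=\tilde\rho\tilde v$ such that $\partial_t\tilde\rho+\dv\tilde m=0$ in distributions on $(0,1)\times\R^d$. On the cube this includes the zero flux condition. The regularized problem is
\begin{equation}\label{problem}
\W_\beta=\inf\A_\beta(\tilde\rho,\tilde m),\qquad
\A_\beta(\tilde\rho,\tilde m)=\int_0^1\Big\{\int_\Omega L(\tilde v)\tilde\rho\,dx+\beta^2\I(\tilde\rho_t)\Big\}dt,
\end{equation}
where $\I(\rho)=4\int_\Omega|\nabla\sqrt\rho|^2dx$ is the Fisher information. The value $\W_0$ is the optimal transport cost.

\smallskip
\emph{The optimal map.} The following facts are standard \cite{GM,AGS,Villani}. Fix a closed ball $D$ containing the unit neighborhoods of both supports, and of $\Omega$ if $\Omega$ is the cube. There are Kantorovich potentials with
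\[
\phi(x)=\max_{y\in D}\{-\psi(y)-L(y-x)\},\qquad \psi(y)=\max_{x\in D}\{-\phi(x)-L(y-x)\}.
\]
Both are $\Lambda$-semiconvex. The reduced cost
\[
\bar c(x,y)=\phi(x)+\psi(y)+L(y-x)
\]
is nonnegative on $D\times D$ and vanishes on the support of the optimal plan. We call $x,y\in D$ \emph{partners} if $\bar c(x,y)=0$. Every point of $D$ has a partner, and almost every point has only one.

The optimal map is $T(x)=x+\nabla L^*(\nabla\phi(x))$. Put $G=D^2L(T(x)-x)$ and $M=D^2\phi+G$, where $D^2\phi$ is the Alexandrov Hessian. For $\rho^0$-a.e.\ $x$,
\begin{equation}\label{jac}
M>0,\qquad DT=G^{-1}M,\qquad \rho^0=\rho^1(T)\det DT,\qquad D^2\psi(T)+G=GM^{-1}G .
\end{equation}
Since $\rho^1$ is bounded and $D^2\psi$ is locally integrable,
\begin{equation}\label{trace}
\int\tr(M^{-1})\,\rho^0dx\le C .
\end{equation}
We only consider points $x$ at which \eqref{jac} holds, with $\rho^0(x)>0$ and $x,T(x)\notin\Sigma$.

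\smallskip
\emph{The optimal path.} Let $X_t=(1-t)\,\mathrm{id}+tT$ and $\rho_t=(X_t)_\#\rho^0$. Define
\[
S_t(z)=\min_{x\in D}\Big\{\phi(x)+tL\Big(\frac{z-x}t\Big)\Big\},\qquad v_t=\nabla L^*(\nabla S_t).
\]
The minimizer for $\beta=0$ is $(\rho,m)$ with $m=\rho v$, and each $\rho_t$ is a density. The function $S_t$ is $\Lambda/t$-semiconcave. On $\spt\rho_t$ it is touched from below by the backward solution built from $\psi$, which is $\Lambda/(1-t)$-semiconvex. This gives the familiar estimate (compare \cite{BeBu})
\begin{equation}\label{lip}
|v_t(z')-v_t(z)|\le\frac C\tau|z'-z|
\end{equation}
for $z\in\spt\rho_t$ and every point $z'$ where $S_t$ is differentiable. The map $X_t$ is injective, with inverse $\mathrm{id}-tv_t$.

For compact $D'\subset\operatorname{int}D$, the function $S$ is Lipschitz on $[0,1]\times D'$. It solves $\partial_tS+L^*(\nabla S)=0$ a.e., with $S_0=\phi$ and $S_1=-\psi$. Test the continuity equation of an admissible path supported in $D'$ with $S$. The result is
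\begin{equation}\label{excess}
\iint L(\tilde v)\tilde\rho-\W_0=\iint\big[L(\tilde v)+L^*(\nabla S)-\tilde v\cdot\nabla S\big]\tilde\rho\le\frac\Lambda2\iint|\tilde v-v|^2\tilde\rho .
\end{equation}

\smallskip
\emph{The entropy identity.} Let $\Ent(\rho)=\int\rho\log\rho$. If $\A_\beta(\tilde\rho,\tilde m)<\infty$ with $\beta>0$, then \cite[Sections 10.1.2 and 10.4]{AGS}
\begin{equation}\label{chain}
\Ent(\tilde\rho_t)-\Ent(\rho^0)=\int_0^t\!\int_\Omega\tilde m\cdot\nabla\log\tilde\rho .
\end{equation}
In \cite{LYO} this identity links the quadratic problem to the Schr\"odinger bridge. Here it will give a stability estimate for every $L$ satisfying (A1).

\smallskip
\emph{Two regularity results.} The first is the J\"orgens--Calabi--Pogorelov theorem for complete graphs \cite{CY}. See also \cite[Chapter 4]{Fig}, where the proof uses only the sublevel sets.
\begin{itemize}
\item[(R1)] Let $u$ be convex on an open convex set $U$, with compact sublevel sets, and let $\det D^2u=1$ in the Alexandrov sense. Then $U=\R^d$ and $u$ is a quadratic polynomial.
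\item[(R2)] Let $b_n(p,q)\to p\cdot q$ and $\mu_n,\nu_n\to1$ in $C^\infty$ for $|p|,|q|\le3$. Let $E_n,E_n'$ be closed sets between $B_{1/3}$ and $B_3$. Let $u_n$ be a Kantorovich potential for the cost $-b_n$, whose map sends $\mu_n1_{E_n}$ to $\nu_n1_{E_n'}$, with all partners of $E_n$ in $B_3$. If $u_n\to|p|^2/2$ uniformly on $B_3$, then $u_n\to|p|^2/2$ in $C^\infty$ on a fixed ball about $0$.
\end{itemize}
Statement (R2) combines two theorems. By \cite[Theorems 4.3 and 5.3]{DPF}, $u_n\in C^2(B_{1/9})$ for large $n$. There it solves an elliptic Jacobian equation which converges smoothly to $\det D^2u=1$. The implicit function theorem gives smooth solutions $\bar u_n\to|p|^2/2$ of the same equations. Savin's theorem \cite[Theorem 1.1]{Savin} says that a solution which is uniformly close to a smooth one has an interior $C^{2,\alpha}$ bound. Schauder estimates then give the convergence.

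\section{Convergence rate}
\subsection{Main results}
\begin{theorem}\label{main}
Assume (A1) and (A2). For $0<\beta\le1$, problem \eqref{problem} has a unique minimizer $(\rho^\beta,m^\beta)$, and
\begin{equation}\label{upper}
0\le\W_\beta-\W_0\le C\beta^{3/2},\qquad
\sup_{0\le t\le1}\hel(\rho^\beta_t,\rho_t)+\|m^\beta-m\|_{L^1}\le C\beta^{1/4}.
\end{equation}
Suppose also that the optimal path carries a jump, in the sense that
\begin{equation}\label{jump}
\liminf_{\ell\downarrow0}\frac1\ell\int_0^1\!\int_K\Big(\sqrt{\rho_t(z+\ell e)}-\sqrt{\rho_t(z)}\Big)^2dz\,dt>0
\end{equation}
for a unit vector $e$ and a compact set $K\subset\operatorname{int}\Omega$. Then for all small $\beta$,
\begin{equation}\label{lower}
\W_\beta-\W_0\ge c\beta^{3/2},\qquad\sup_{0\le t\le1}\hel(\rho_t^\beta,\rho_t)\ge c\beta^{1/4}.
\end{equation}
\end{theorem}

Theorem \ref{main} rests on a regularity estimate for the unregularized path. Let
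\[
\omega_t(\ell)=\sup_{|h|\le\ell}\int_{\R^d}\Big(\sqrt{\rho_t(z+h)}-\sqrt{\rho_t(z)}\Big)^2dz .
\]
The triangle inequality gives $\omega_t(n\ell)\le n^2\omega_t(\ell)$ for integers $n\ge1$.

\begin{theorem}\label{reg}
Assume (A1) and (A2). For all $\ell,\beta>0$ and $0<t<1$,
\[
\omega_t(\ell)\le\frac{C\ell}{\sqrt\tau},\qquad\int_0^1\omega_t\big(\sqrt{\beta\tau}\big)\frac{dt}\tau\le C\sqrt\beta .
\]
\end{theorem}

The proof has four parts.

(1) The excess action of any path controls its distance to the minimizer.

\begin{lemma}\label{stab}
Let $(\rho^\beta,m^\beta)$ be a minimizer of \eqref{problem}, with velocity $v^\beta$. Let $(\tilde\rho,\tilde m)$ be admissible, with $\mathcal E=\A_\beta(\tilde\rho,\tilde m)-\W_\beta<\infty$. Then
\[
\sup_t\hel^2(\tilde\rho_t,\rho_t^\beta)\le\sqrt{\frac2\lambda}\,\frac{\mathcal E}\beta,\qquad
\iint\min(\tilde\rho,\rho^\beta)\,|\tilde v-v^\beta|^2\le\frac{4\mathcal E}\lambda .
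\]
\end{lemma}

(2) Blurring the optimal path at scale $\sqrt{\beta\tau}$ gives a competitor whose excess is controlled by $\omega$.

\begin{lemma}\label{blur}
Let $0<\beta\le1$, and suppose $\mathcal R=\beta\int_0^1\omega_t(\sqrt{\beta\tau})\,dt/\tau$ is finite. There is an admissible path, supported in a fixed compact subset of $\operatorname{int}D$, with
\[
\hel^2(\tilde\rho_t,\rho_t)\le\omega_t\big(\sqrt{\beta\tau}\big),\qquad
\iint|\tilde v-v|^2\tilde\rho+\beta^2\int_0^1\I(\tilde\rho_t)\,dt\le C\mathcal R .
\]
\end{lemma}

(3) Most points are far from all singularities, when distance is measured by the reduced cost. For $0<s\le1$, call $x_0$ \emph{$s$-good} if, with $y_0=T(x_0)$,
\begin{align}
\bar c(x,y_0)&\ge s|x-x_0|^2,&\bar c(x_0,y)&\ge s|y-y_0|^2&&\text{for }x,y\in D,\label{G1}\\
\bar c(x,y_0)&>s^2,&\bar c(x_0,y)&>s^2&&\text{for }x,y\in D\cap\Sigma.\label{G2}
\end{align}

\begin{lemma}\label{tail}
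The points that are not $s$-good have $\rho^0$-measure at most $Cs$.
\end{lemma}

(4) Near the trajectory of a good point, the density is smooth on an explicit scale.

\begin{lemma}\label{local}
Let $x_0$ be $s$-good. Let $\gamma_1,\dots,\gamma_d>0$ be the eigenvalues of $DT(x_0)$, and put $k(t)=\sum_j\gamma_j/(1-t+t\gamma_j)^2$. Then $T$ is smooth near $x_0$. For $0<t<1$ and $z=X_t(x_0)$,
\[
|\log\rho_t(z+h)-\log\rho_t(z)|\le C\frac{|h|\sqrt{k(t)}}s\qquad\text{whenever }|h|\sqrt{k(t)}\le cs .
\]
\end{lemma}

Here $\rho_t$ is the representative given by the Jacobian formula on the image of the open set where $T$ is smooth.

\subsection{Properties of the regularized problem}
\begin{proof}[Proof of Lemma \ref{stab}]
Let $(\bar\rho,\bar m)$ be the average of the two paths, and let $\theta=\tilde\rho/(2\bar\rho)$. Write $\tilde\xi=\nabla\log\tilde\rho$ and $\xi^\beta=\nabla\log\rho^\beta$. The averaged path has velocity $\theta\tilde v+(1-\theta)v^\beta$, and $\nabla\log\bar\rho=\theta\tilde\xi+(1-\theta)\xi^\beta$. Its action is at least $\W_\beta$. By uniform convexity,
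\begin{equation}\label{gap}
\iint\bar\rho\,\theta(1-\theta)\Big\{\frac\lambda2|\tilde v-v^\beta|^2+\beta^2|\tilde\xi-\xi^\beta|^2\Big\}\le\frac{\mathcal E}2 .
\end{equation}
Since $\bar\rho\,\theta(1-\theta)\ge\frac14\min(\tilde\rho,\rho^\beta)$, the second claim follows.

Now apply \eqref{chain} to the three paths. This gives
\[
J(t):=\tfrac12\Ent(\tilde\rho_t)+\tfrac12\Ent(\rho^\beta_t)-\Ent(\bar\rho_t)
=\int_0^t\!\!\int\bar\rho\,\theta(1-\theta)(\tilde v-v^\beta)\cdot(\tilde\xi-\xi^\beta).
\]
By \eqref{gap}, $J(t)\le\mathcal E/(2\sqrt{2\lambda}\,\beta)$. On the other hand,
\[
J(t)=\int\bar\rho\,\big[\theta\log2\theta+(1-\theta)\log2(1-\theta)\big]\ge2\int\bar\rho\,\big(\theta-\tfrac12\big)^2\ge\tfrac14\hel^2(\tilde\rho_t,\rho^\beta_t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{blur}]
We first take $\Omega=\R^d$. Put $\ell=\sqrt{\beta\tau}\le\frac12$ and $\omega=\omega_t(\ell)$. Let $\eta$ be a radial probability density which is the square of a function in $C_c^\infty(B_1)$. Set $\eta_\ell=\ell^{-d}\eta(\cdot/\ell)$ and $\tilde\rho_t=\eta_\ell*\rho_t$. We drop the index $t$ when it is fixed.

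\emph{Step 1. The density.} By convexity of $\hel^2$,
\begin{equation}\label{close}
\hel^2(\tilde\rho,\rho)\le\omega,\qquad\hel^2(\tilde\rho,\rho(\cdot-h))\le4\omega\quad\text{for }|h|\le\ell .
\end{equation}
For a vector function $a(z,h)$, let
\[
F_a(z)=\int\eta_\ell(h)\,a(z,h)\,\big(\rho(z-h)-\tilde\rho(z)\big)dh .
\]
Factor the last difference as a difference of squares. The Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
|F_a(z)|^2\le4\tilde\rho(z)\int\eta_\ell(h)|a(z,h)|^2\Big(\sqrt{\rho(z-h)}-\sqrt{\tilde\rho(z)}\Big)^2dh .
\end{equation}
For $a=\nabla\log\eta_\ell$ we have $F_a=\nabla\tilde\rho$. Hence $\I(\tilde\rho)\le C\omega/\ell^2$, and $\beta^2\int\I(\tilde\rho_t)dt\le C\mathcal R$.

\emph{Step 2. The flux.} By \eqref{lip}, McShane's formula extends $v_t$ from $\spt\rho_t$ to a field $\hat v_t$ on $\R^d$ with Lipschitz constant $C/\tau$. On $\spt\tilde\rho$ we have $|\hat v-v|\le C\ell/\tau$, and the two fields agree where $\rho>0$. By \eqref{close},
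\begin{equation}\label{ext}
\int|\hat v-v|^2\tilde\rho\le C\frac{\ell^2}{\tau^2}\int_{\{\rho=0\}}\tilde\rho\le C\frac{\ell^2}{\tau^2}\omega .
\end{equation}
Note that $\ell^2/\tau^2=\beta/\tau$, so any term of this size integrates in time to at most $C\mathcal R$.

The curve $\tilde\rho$ solves the continuity equation with the flux
\[
m^\circ(z)=\int\eta_\ell(h)\Big[\hat v(z-h)+\frac{\dot\ell}\ell h\Big]\rho(z-h)\,dh .
\]
Take $a=\hat v(z-h)-\hat v(z)+(\dot\ell/\ell)h$, so that $|a|\le C\ell/\tau$. Then
\[
m^\circ-\tilde\rho\hat v=F_a+\tilde\rho\,(\eta_\ell*\hat v-\hat v).
\]
Let $\Gamma$ be the radial solution of $\Delta\Gamma=\eta_\ell-\delta_0$ supported in $\bar B_\ell$. It satisfies $\|\Gamma\|_{L^1}\le C\ell^2$ and $\|\nabla\Gamma\|_{L^1}\le C\ell$. Put $\mathcal D=\dv\hat v$ and $\Theta_{ij}=\Gamma*(\partial_j\hat v_i-\partial_i\hat v_j)$. Then
\[
\eta_\ell*\hat v-\hat v=\nabla\Gamma*\mathcal D+\dv\Theta,\qquad|\Theta|\le C\ell^2/\tau .
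\]
As $\Theta$ is antisymmetric, the field $\dv(\tilde\rho\Theta)$ is divergence free. We may therefore use the flux $\tilde m=m^\circ-\dv(\tilde\rho\Theta)$, for which
\begin{equation}\label{three}
\tilde m-\tilde\rho\hat v=F_a-\Theta\nabla\tilde\rho+\tilde\rho\,\nabla\Gamma*\mathcal D .
\end{equation}
By \eqref{CS} and Step 1, the first two terms have squared $L^2(1/\tilde\rho)$ norm at most $C\ell^2\omega/\tau^2$.

\emph{Step 3. The divergence term.} Let $\zeta=\sqrt\rho\,\mathcal D$. Use $\int\nabla\Gamma=0$, then \eqref{close} and $|\mathcal D|\le C/\tau$. We get
\begin{align*}
\int\tilde\rho\,|\nabla\Gamma*\mathcal D|^2&\le C\ell^2\sup_{|h|\le\ell}\int\tilde\rho\,|\mathcal D(\cdot-h)-\mathcal D|^2\\
&\le C\ell^2\Big\{\frac\omega{\tau^2}+\ell^{-d}\iint_{|z-z'|\le2\ell}|\zeta(z)-\zeta(z')|^2dz\,dz'\Big\}.
\end{align*}
In the last line we bounded $\|\zeta(\cdot-h)-\zeta\|_{L^2}$ by averaging over an intermediate shift in $B_\ell$.

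The oscillation of $\zeta$ is controlled by that of the density at nearby times. For $|\sigma|\le c\tau$, the map $Z_\sigma=\mathrm{id}+\sigma\hat v$ is a uniformly bi-Lipschitz bijection of $\R^d$ which sends $\rho_t$ to $\rho_{t+\sigma}$. Let $J_z(\sigma)=\det(I+\sigma D\hat v(z))$, and consider
\[
P(\sigma)=\rho(z')J_z(\sigma)-\rho(z)J_{z'}(\sigma)=J_zJ_{z'}\big[\rho_{t+\sigma}(Z_\sigma z')-\rho_{t+\sigma}(Z_\sigma z)\big].
\]
The first expression is a polynomial of degree at most $d$, with $P'(0)=\rho(z')\mathcal D(z)-\rho(z)\mathcal D(z')$. Equivalence of norms on such polynomials gives
\[
\frac{\tau^2P'(0)^2}{\rho(z)+\rho(z')}\le\frac C\tau\int_{-c\tau}^{c\tau}\Big(\sqrt{\rho_{t+\sigma}(Z_\sigma z')}-\sqrt{\rho_{t+\sigma}(Z_\sigma z)}\Big)^2d\sigma .
\]
By symmetry assume $\rho(z)\ge\rho(z')$ and $\rho(z)>0$. From the identity $\rho(z)(\mathcal D(z)-\mathcal D(z'))=P'(0)+(\rho(z)-\rho(z'))\mathcal D(z)$ we obtain
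\[
|\zeta(z)-\zeta(z')|^2\le C\frac{P'(0)^2}{\rho(z)+\rho(z')}+\frac C{\tau^2}\Big(\sqrt{\rho(z)}-\sqrt{\rho(z')}\Big)^2 .
\]
Integrate in $(z,z')$ and change variables by $Z_\sigma$. This yields
\[
\int\tilde\rho\,|\nabla\Gamma*\mathcal D|^2\le C\frac\beta\tau\Big\{\omega+\frac1\tau\int_{-c\tau}^{c\tau}\omega_{t+\sigma}(C\ell)\,d\sigma\Big\}.
\]
The values of $\tau$ at $t$ and $t+\sigma$ are comparable. By Fubini's theorem, the time integral of the right side is at most $C\mathcal R$. With \eqref{ext} and \eqref{three}, this proves the lemma on $\R^d$.

\emph{Step 4. The cube.} Let $\Phi:\R^d\to[0,1]^d$ be the folding map given by reflections in the faces. Replace the path by $(\Phi_\#\tilde\rho,\Phi_\#(D\Phi\,\tilde m))$, which is admissible. By convexity, neither $\I$ nor the Hellinger distance to $\rho_t$ increases, and the velocity error is at most $\int|D\Phi\,\tilde v-v\circ\Phi|^2\tilde\rho$.

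Let $z\in\spt\tilde\rho\setminus\Omega$. Some $z_0\in\spt\rho$ lies within $\ell$ of both $z$ and $\Phi(z)$. The trajectory through $z_0$ stays in the cube. So the components of $v(z_0)$ that $D\Phi(z)$ reverses are at most $\ell/\tau$ in size. By \eqref{lip}, $|D\Phi\,v-v\circ\Phi|\le C\ell/\tau$ at almost every such $z$. Since $\int_{\R^d\setminus\Omega}\tilde\rho\le\omega$, the additional error is again at most $C\ell^2\omega/\tau^2$.
\end{proof}

\subsection{Properties of the optimal map}
\begin{proof}[Proof of Lemma \ref{tail}]
We may assume that $s$ is small. By symmetry it suffices to treat the first inequalities in \eqref{G1} and \eqref{G2}.

\emph{Condition \eqref{G1}.} The function $\Psi=\psi+\frac\Lambda2|y|^2$ is convex. Let $N\ge1$. By the weak type maximal inequality, outside a set of $\rho^1$-measure $C/N$ the point $y_0$ satisfies $\Delta\Psi(B_r(y_0))\le Nr^d$ for all $r\le1$. Then $\Psi$ minus its tangent plane at $y_0$ has spherical means at most $CNr^2$. This difference is nonnegative and convex, so the same bound holds pointwise. Thus $\bar c(x_0,y)\le CN|y-y_0|^2$ for $|y-y_0|\le\frac12$.

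Given $x\in D$, put $p=\nabla L(y_0-x_0)-\nabla L(y_0-x)$. Taylor's formula gives
\[
0\le\bar c(x,y)\le\bar c(x,y_0)-p\cdot(y-y_0)+CN|y-y_0|^2 .
\]
Choose $y=y_0+cp/N$. Since $|p|\ge\lambda|x-x_0|$, we obtain $\bar c(x,y_0)\ge c|x-x_0|^2/N$. So \eqref{G1} fails on a set of measure at most $Cs$.

\emph{Condition \eqref{G2}.} We perturb the potential and count mass, as in the Alexandrov--Bakelman--Pucci argument. Fix $g=g_j$. Let $Y$ be the set of $y\in D$ such that $\bar c(x,y)\le s^2$ for some $x\in D$ with $g(x)=0$. We must show that $\rho^1(Y)\le Cs$. If $y\in Y$, every minimizer over $D$ of
\begin{equation}\label{tilt}
x\mapsto\bar c(x,y)+s|g(x)|
\end{equation}
satisfies $|g(x)|\le s$.

Let $N$ be a large constant. Let $E$ be the set of $x_0$ which satisfy \eqref{G1} with $Ns$ in place of $s$, and for which $|g(x_0)|>s$ and $\operatorname{dist}(T(x_0),\Sigma)>Ns$. Then $\rho^0(E)\ge1-CNs$. For $x_0\in E$, let $\epsilon$ be the sign of $g(x_0)$, and define
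\[
\tilde y=\tilde T(x_0)=x_0+\nabla L^*\big(\nabla\phi(x_0)+s\epsilon\nabla g(x_0)\big).
\]
Then $|\tilde y-y_0|\le Cs$. The function $x\mapsto s\epsilon g(x)+L(\tilde y-x)-L(y_0-x)$ has zero gradient at $x_0$ and Hessian $O(s)$ on $D$. Also $|g|\ge\epsilon g$, with equality at $x_0$. Hence, for $N$ large, $x_0$ is the unique minimizer of \eqref{tilt} with $y=\tilde y$. It follows that $\tilde T$ is injective on $E$ and that $\tilde T(E)\cap Y=\emptyset$.

On $E$ we have $M\ge2Ns\,I$ and $D\tilde T=(G+O(s))^{-1}(M+O(s))$, with symmetric error terms. Therefore
\[
\det D\tilde T\ge\big(1-Cs(1+\tr M^{-1})\big)\det DT .
\]
The segment from $y_0$ to $\tilde y$ avoids $\Sigma$, so $\rho^1(\tilde T)\ge(1-Cs)\rho^1(T)$. By the area formula, \eqref{jac} and \eqref{trace},
\[
1-\rho^1(Y)\ge\int_E\rho^1(\tilde T)\det D\tilde T\ge\int_E\big(1-Cs(1+\tr M^{-1})\big)\rho^0\ge1-Cs .
\]
Summing over $j$ completes the proof.
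\end{proof}

\begin{proof}[Proof of Lemma \ref{local}]
\emph{Step 1. Coordinates.} Let $v_0=y_0-x_0$ and $G_0=D^2L(v_0)$. We use the smooth, uniformly bi-Lipschitz coordinates
\[
p=\nabla L(v_0)-\nabla L(y_0-x),\qquad q=G_0^{-1}\big(\nabla L(y-x_0)-\nabla L(v_0)\big).
\]
Set $u(p)=\bar c(x,y_0)$ and $w(q)=\bar c(x_0,y)$, extended by $+\infty$ when $x$ or $y$ is outside $D$. On $D\times D$ we have $\bar c=u+w-b$, where
\[
b=-L(y-x)+L(y_0-x)+L(y-x_0)-L(v_0).
\]
One checks that $b(p,0)=b(0,q)=0$, $\nabla_qb(p,0)=p$ and $\nabla_pb(0,q)=q$. By Taylor's formula,
\begin{equation}\label{quartic}
b(p,q)=p\cdot q+\sum e_{ijkl}(p,q)\,p_ip_jq_kq_l .
\end{equation}
The coefficients are smooth, with bounds independent of $x_0$. By \eqref{G1},
\begin{equation}\label{growth}
u(p)\ge cs|p|^2,\qquad w(q)\ge cs|q|^2 .
\end{equation}
Since $u=\max_q(b-w)$, we also have $u(p)\le C|p|^2/s$ near $0$. Thus $cs\,I\le D^2u(0)\le(C/s)I$.

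Let $|p|^2\le cs$ and $\theta\in[0,1]$, and let $q$ be a partner of $\theta p$. By \eqref{quartic} and \eqref{growth},
\[
u(\theta p)=b(\theta p,q)-w(q)\le\theta u(p)+(1-\theta)\big(C|p|^2|q|^2-w(q)\big)\le\theta u(p).
\]
So the set $\{u\le cs^2\}$ is star-shaped. By \eqref{G2}, it lies in the component of $\R^d\setminus\Sigma$ that contains $x_0$. The same holds for $\{w\le cs^2\}$ and $y_0$.

\emph{Step 2. Rescaling.} Let $A=D^2u(0)^{-1/2}$, so that $\|A^{\pm1}\|\le C/\sqrt s$. For $r>0$, define
\[
u_r(p)=\frac{u(rAp)}{r^2},\qquad w_r(q)=\frac{w(rA^{-1}q)}{r^2},\qquad b_r(p,q)=\frac{b(rAp,rA^{-1}q)}{r^2}.
\]
Let $\mu_r,\nu_r$ be the two densities in these coordinates, multiplied by a common constant so that $\mu_r(0)=1$. As $D^2u_r(0)=I$, the Jacobian equation \eqref{jac} gives $\nu_r(0)=1$. With $\delta=C(r/s)^2$, \eqref{quartic} and \eqref{growth} give the bound
\begin{equation}\label{defect}
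|b_r-p\cdot q|\le\delta\min\big\{u_r(p)w_r(q),\ |p|^2w_r(q),\ |q|^2u_r(p)\big\}
\end{equation}
on the whole rescaled image of $D\times D$. Call $r$ \emph{flat} if $|u_r(p)-|p|^2/2|\le|p|^2/4$ on $\bar B_1$. All small $r$ are flat, and any radius below a flat one is flat.

We claim the following. \emph{For any sequence of $s_n$-good points and flat radii $r_n$ with $r_n/s_n\to0$, the rescaled potentials $u_n$ converge to $|p|^2/2$ in $C^\infty_{\rm loc}(\R^d)$.}

It is enough to prove this along a subsequence. We have $\delta_n\to0$ and $\|r_nA_n^{\pm1}\|\to0$. So the rescaled domains exhaust $\R^d$, and $b_n\to p\cdot q$ in $C^\infty_{\rm loc}$. By Step 1, for each $N$ we have $\mu_n\to1$ uniformly on $\{u_n\le N\}$ and $\nu_n\to1$ uniformly on $\{w_n\le N\}$, and all their derivatives tend to zero there.

\emph{Step 3. The limits are convex conjugates.} We use the standard facts on epi-convergence in \cite[Theorems 7.6, 7.17 and 11.34]{RW}. Along a subsequence, the convex envelopes $u_n^{**}$ epi-converge to a closed convex function $u_\infty\ge0$, and $u_n^*$ epi-converges to $w_\infty=u_\infty^*$. The convergence is locally uniform on the interiors $U$ and $W$ of the two domains. Flatness gives $B_1\subset U$.

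By the first bound in \eqref{defect}, for each $q$ with $w_n(q)<\infty$ the affine function
\[
p\mapsto\frac{p\cdot q-w_n(q)}{1+\delta_nw_n(q)}
\]
lies below $u_n$, and hence below $u_n^{**}$. Fix $R>0$ and $0<\theta<1$, and put $\kappa=(1-\theta)/2$. For $|p|\le R$, take $q$ to be a partner of $\theta p$. The second bound in \eqref{defect} gives $p\cdot q-w_n(q)\ge u_n(\theta p)+\kappa w_n(q)$ for large $n$. Hence
\[
\min\{u_n(\theta p),\kappa/\delta_n\}\le u_n^{**}(p)\le u_n(p).
\]
Since $\theta$ is arbitrary, $u_n\to u_\infty$ locally uniformly on $U$. In particular $u_\infty\ge|p|^2/4$ on $B_1$ and $u_\infty(0)=0$. So $u_\infty$ is coercive and $0\in W$. The third bound in \eqref{defect} gives
\[
\big((1+\delta_nR^2)u_n\big)^*\le w_n\le\big((1-\delta_nR^2)u_n\big)^*\quad\text{on }B_R .
\]
Thus $w_n\to w_\infty$ locally uniformly on $W$.

Next let $p_n\to p\in U$, and let $q_n$ be a partner of $p_n$. By \eqref{defect}, $w_n(q_n)=O(|q_n|)$. Therefore, for $p'$ near $p$,
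\[
u_n(p')-u_n(p_n)\ge b_n(p',q_n)-b_n(p_n,q_n)\ge(p'-p_n)\cdot q_n-o(1)|q_n| .
\]
It follows that $q_n$ and $w_n(q_n)$ are bounded, and that every limit point of $q_n$ lies in $\partial u_\infty(p)$. The symmetric statement holds on $W$.

\emph{Step 4. The limit is quadratic.} Let $K\subset U$ be compact. The mass $\mu_n(K)$ tends to $|K|$ and is sent to partners of $K$. By Step 3, these partners lie in any given neighborhood of $\partial u_\infty(K)$ for large $n$, and $\nu_n\to1$ on them. This and the symmetric argument give
\begin{equation}\label{mass}
|K|\le|\partial u_\infty(K)|,\qquad|K'|\le|\partial w_\infty(K')|
\end{equation}
for compact sets $K\subset U$ and $K'\subset W$.

Now let $K\subset\R^d$ be any compact set. Almost every point of $\partial u_\infty(K)$ lies in $W$ and is a differentiability point of $w_\infty$, with gradient in $K$. Apply the second inequality in \eqref{mass} to compact sets of such points. We obtain
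\begin{equation}\label{mass2}
|\partial u_\infty(K)|\le|K| .
\end{equation}
Hence $\det D^2u_\infty=1$ on $U$ in the Alexandrov sense.

Suppose that $u_\infty(p)<\infty$ at some $p\in\partial U$. Let $e$ be an outer normal at $p$, and let $K=\{u_\infty\le u_\infty(p)+1\}$, which is compact. By convexity, $u_\infty(p')-u_\infty(p)\ge|p'-p|/\operatorname{diam}K$ for $p'\notin K$. Take $q=q_0+ae$ with $a\ge0$ and $|q_0|<1/\operatorname{diam}K$. Then $p'\mapsto p'\cdot q-u_\infty(p')$ attains its maximum in $K$. So $\partial u_\infty(K)$ has infinite measure, which contradicts \eqref{mass2}.

The sublevel sets of $u_\infty$ are therefore compact subsets of $U$. By (R1), $u_\infty(p)=\frac12Qp\cdot p$ on $\R^d$, with $\det Q=1$.

Make a linear change of variables that reduces $Q$ to $I$, followed by any fixed dilation. Take $E_n=\bar B_1$, and let $E'_n$ be the set of its partners. By Step 3, $B_{1/3}\subset E_n'\subset B_3$ for large $n$. As partners are almost everywhere unique, the optimal map sends $\mu_n1_{E_n}$ to $\nu_n1_{E_n'}$. Thus (R2) applies, and $u_n\to u_\infty$ in $C^\infty_{\rm loc}$. Finally $Q=\lim D^2u_n(0)=I$, which proves the claim.

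\emph{Step 5. A uniform radius.} The largest flat radius is at least $cs$. Otherwise, apply the claim to a sequence of largest flat radii $r_n$ with $r_n/s_n\to0$. It shows that $2r_n$ is flat for large $n$, a contradiction.

A second use of the claim gives $c_1>0$ with the following property for $r=c_1s$. On $B_1$, the potential $u_r$ is smooth, $x(p)$ stays in the component of $x_0$, and the rescaled optimal map $T_r$ satisfies $|DT_r|\le2$. Moreover, the matrix $D^2u_r(p)-D^2_{pp}b_r(p,T_r(p))$ is within $\frac12$ of $I$ in $C^1(B_1)$.

\emph{Step 6. The density at time $t$.} Pull back the quadratic forms $M$ and $G$ to the rescaled variable $p\in B_1$, and call the results $\mathbf M$ and $\mathbf G$. The form $M$ is the Hessian of $\bar c(\cdot,T(x))$ at a critical point, so
\[
\mathbf M=r^2(D^2u_r-D^2_{pp}b_r).
\]
Also $D_px=D^2L(y_0-x)^{-1}rA$, and $|D_px|+|D_py|\le C$ for $y=T(x)$. Hence $\mathbf G=r^2A\,\hat G(p)A$, where $cI\le\hat G\le CI$ and $|\nabla\hat G|\le C$. For each partial derivative $\partial$ in $p$, it follows that
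\[
-C\mathbf M\le\partial\mathbf M\le C\mathbf M,\qquad-C\mathbf G\le\partial\mathbf G\le C\mathbf G .
\]
Let $z_t(p)=X_t(x(p))$. Since $DX_t=(1-t)I+tG^{-1}M$,
\[
\rho_t(z_t(p))=\rho^0(x(p))\,\frac{\det\mathbf G}{\det((1-t)\mathbf G+t\mathbf M)} .
\]
Consequently $|\nabla_p\log\rho_t(z_t(p))|\le C$ on $B_1$, uniformly in $t$.

By the min-max principle, the eigenvalues $\gamma_j(p)$ of $\mathbf G^{-1}\mathbf M$ are comparable to $\gamma_j$. Let a tangent vector $\dot p$ have components $a_j$ in a $\mathbf G$-orthonormal eigenbasis. Then
\[
\tfrac12r^2|\dot p|^2\le\sum_j\gamma_j(p)a_j^2,\qquad G\dot z_t\cdot\dot z_t=\sum_j\big(1-t+t\gamma_j(p)\big)^2a_j^2 .
\]
Thus $|\dot p|\le C\sqrt{k(t)}\,|\dot z_t|/s$. If $|h|\sqrt{k(t)}\le cs$, the segment from $z_t(0)$ to $z_t(0)+h$ therefore lifts to a curve in $B_1$ of length at most $C|h|\sqrt{k(t)}/s$. Integrating the gradient bound along this curve proves the lemma.
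\end{proof}

\subsection{Proofs of the theorems}
\begin{proof}[Proof of Theorem \ref{reg}]
Let $s(x)$ be half the supremum of all $s$ for which $x$ is $s$-good. By Lemma \ref{tail}, $\rho^0(\{s(x)<\sigma\})\le C\sigma$ for all $\sigma>0$. Hence, for every nonincreasing $F\ge0$,
\begin{equation}\label{layer}
\int F(s(x))\,\rho^0dx\le C\int_0^\infty F(\sigma)\,d\sigma .
\end{equation}
Splitting according to the sign of the difference, we have
\[
\int\Big(\sqrt{\rho_t(z+h)}-\sqrt{\rho_t(z)}\Big)^2dz=\sum_\pm\int\Big(1-\sqrt{\rho_t(z\pm h)/\rho_t(z)}\Big)_+^2\rho_t(z)\,dz .
\]
Lemma \ref{local} then gives
\begin{equation}\label{omega}
\omega_t(\ell)\le2\int\min\Big\{1,\frac{C\ell^2k(t)}{s(x)^2}\Big\}\rho^0dx,
\end{equation}
where $k$ depends on $x$. Since $\tau k(t)\le d/4$, the first claim follows from \eqref{layer}.

For the second claim, put $\alpha=\log\frac t{1-t}$, so that $d\alpha=dt/\tau$. Then
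\[
\tau k(t)=\sum_j\frac{\gamma_je^\alpha}{(1+\gamma_je^\alpha)^2}\le\sum_je^{-|\alpha+\log\gamma_j|}.
\]
Also $\int_\R\min\{1,ae^{-|\alpha|}\}d\alpha\le C\log(1+a)$ for $a>0$. By \eqref{omega} and \eqref{layer},
\[
\int_0^1\omega_t\big(\sqrt{\beta\tau}\big)\frac{dt}\tau\le C\int_0^\infty\log\Big(1+\frac{C\beta}{\sigma^2}\Big)d\sigma\le C\sqrt\beta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $(\tilde\rho,\tilde m)$ be the path of Lemma \ref{blur}. By Theorem \ref{reg} and \eqref{excess},
\[
\W_0\le\W_\beta\le\A_\beta(\tilde\rho,\tilde m)\le\W_0+C\beta^{3/2},\qquad\hel^2(\tilde\rho_t,\rho_t)\le C\sqrt\beta .
\]
The action is coercive and lower semicontinuous, so a minimizer exists. By Lemma \ref{stab} it is unique, and $\hel^2(\tilde\rho_t,\rho_t^\beta)\le C\sqrt\beta$. This proves the bounds on the value and the density. For the flux we use
\begin{align*}
|m^\beta-\tilde m|&\le\min(\rho^\beta,\tilde\rho)|v^\beta-\tilde v|+2\Big|\sqrt{\rho^\beta}-\sqrt{\tilde\rho}\Big|\Big(\sqrt{\rho^\beta}|v^\beta|+\sqrt{\tilde\rho}\,|\tilde v|\Big),\\
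|\tilde m-m|&\le\tilde\rho\,|\tilde v-v|+|\tilde\rho-\rho|\,|v| .
\end{align*}
Both kinetic energies are bounded, and $v$ is bounded on the supports of $\rho$ and $\tilde\rho$. The Cauchy--Schwarz inequality completes the proof of \eqref{upper}.

Now assume \eqref{jump}. Write $f(\beta)=\W_\beta-\W_0$ and $\Delta_\beta=\sup_t\hel(\rho^\beta_t,\rho_t)$. Since $\beta^2\int\I(\rho^\beta_t)dt\le f(\beta)$, the triangle inequality in $L^2((0,1)\times K)$ gives
\begin{equation}\label{test}
c\sqrt\ell\le2\Delta_\beta+\frac{\ell\sqrt{f(\beta)}}{2\beta}\qquad\text{for all small }\ell .
\end{equation}
Take $\ell$ to be a small multiple of $\sqrt\beta$ and use \eqref{upper}. This gives $\Delta_\beta\ge c\beta^{1/4}$.

It remains to bound $f(\beta)$ from below. Let $\beta_n=2^{-n}\beta$. The minimizer for $\beta_{n+1}$ has excess at most $4f(\beta_{n+1})$ in the problem with parameter $\beta_n$. Also $f$ is nondecreasing, and $\Delta_{\beta_n}\to0$ by \eqref{upper}. By Lemma \ref{stab} and \eqref{upper},
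\[
\Delta_\beta\le C\sum_{n\ge0}\Big(\frac{\min\{f(\beta),\beta_n^{3/2}\}}{\beta_n}\Big)^{1/2}\le Cf(\beta)^{1/6}.
\]
Together with $\Delta_\beta\ge c\beta^{1/4}$, this gives $f(\beta)\ge c\beta^{3/2}$ and proves \eqref{lower}.
\end{proof}

\section{Examples}
\emph{Example 1: a translated image.} Let $\rho^0$ be a histogram and $\rho^1=\rho^0(\cdot-a)$, both supported in the interior of $\Omega$. By Jensen's inequality, the optimal path is $\rho_t=\rho^0(\cdot-ta)$ for every $L$ satisfying (A1). Condition \eqref{jump} holds with $e=e_1$. Hence, for each such $L$, the exponents for the value and the Hellinger distance in Theorem \ref{main} cannot be improved. The same is true of the power of $\ell$ in Theorem \ref{reg}.

\emph{Example 2: a square that splits.} In the spirit of the third experiment in \cite{LYO}, let $L(v)=|v|^2$ on $\R^2$, and let $\rho^0$ be uniform on $[-1,1]^2$. Let $\rho^1$ be its image under $T(x)=x+\operatorname{sign}(x_1)e_1$. This map is the gradient of a convex function, so it is optimal. It is discontinuous, and \eqref{jump} holds. The bias has exact order $\beta^{3/2}$.

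\emph{Example 3: entropic transport between histograms.} Let $L(v)=|v|^2$ and $\Omega=\R^d$. Define
\[
\mathrm{OT}_\varepsilon(\rho^0,\rho^1)=\min_\gamma\Big\{\int|x-y|^2d\gamma+\varepsilon\,\mathrm{KL}(\gamma\,|\,\rho^0\otimes\rho^1)\Big\},
\]
where $\gamma$ ranges over couplings. The dynamical formula of \cite{CGP,GT}, in the form given in \cite{Chizat}, reads
\[
\mathrm{OT}_\varepsilon(\rho^0,\rho^1)+\frac{d\varepsilon}2\log(\pi\varepsilon)+\frac\varepsilon2\big(\Ent(\rho^0)+\Ent(\rho^1)\big)=\W_{\varepsilon/4}.
\]
By Theorem \ref{main}, the right side is $W_2^2(\rho^0,\rho^1)+O(\varepsilon^{3/2})$ under (A2). Apply this also to the pairs $(\rho^i,\rho^i)$. For any two histograms, the Sinkhorn divergence then satisfies
\[
\mathrm{OT}_\varepsilon(\rho^0,\rho^1)-\tfrac12\mathrm{OT}_\varepsilon(\rho^0,\rho^0)-\tfrac12\mathrm{OT}_\varepsilon(\rho^1,\rho^1)=W_2^2(\rho^0,\rho^1)+O(\varepsilon^{3/2}).
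\]

\section{Discussion}
Under (A1) and (A2), Theorem \ref{main} answers the second question raised at the end of \cite{LYO}. A tolerance $\delta$ in the transport cost is reached with $\beta$ of order $\delta^{2/3}$. No larger order suffices when the optimal path has a jump inside the domain. The exponent is the same in every dimension and for every ground cost in our class.

Three restrictions should be kept in mind. First, the constants come from a compactness argument, and they depend on the histograms, including their number of cells. Second, (A1) excludes the costs $|v|^p$ with $p\ne2$, and (A2) excludes densities that decay continuously to zero. Third, we have treated the continuous problem, so the error of a space-time discretization must be estimated separately. We have also not shown that $\beta^{-3/2}(\W_\beta-\W_0)$ converges. The existence of that limit would justify Richardson extrapolation with exponent $3/2$.

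\begin{thebibliography}{99}
\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.
\bibitem{AT} L. Ambrosio and D. Trevisan, Well-posedness of Lagrangian flows and continuity equations in metric measure spaces, \emph{Anal. PDE} 7 (2014).
\bibitem{ASS} S. Armstrong, L. Silvestre and C. Smart, Partial regularity of solutions of fully nonlinear, uniformly elliptic equations, \emph{Comm. Pure Appl. Math.} 65 (2012).
\bibitem{BB} J.-D. Benamou and Y. Brenier, A computational fluid mechanics solution to the Monge--Kantorovich mass transfer problem, \emph{Numer. Math.} 84 (2000).
\bibitem{BeBu} P. Bernard and B. Buffoni, Optimal mass transportation and Mather theory, \emph{J. Eur. Math. Soc.} 9 (2007).
\bibitem{Caf} L. Caffarelli, The regularity of mappings with a convex potential, \emph{J. Amer. Math. Soc.} 5 (1992).
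\bibitem{CGN} C. Cardoso-Perell\'o, A. Gonz\'alez-Sanz and M. Nutz, Sharp asymptotics for regularized optimal transport, arXiv:2607.18191.
\bibitem{CPT} G. Carlier, P. Pegon and L. Tamanini, Convergence rate of general entropic optimal transport costs, \emph{Calc. Var. Partial Differential Equations} 62 (2023).
\bibitem{CGP} Y. Chen, T. Georgiou and M. Pavon, On the relation between optimal transport and Schr\"odinger bridges: a stochastic control viewpoint, \emph{J. Optim. Theory Appl.} 169 (2016).
\bibitem{CY} S.-Y. Cheng and S.-T. Yau, Complete affine hypersurfaces. Part I. The completeness of affine metrics, \emph{Comm. Pure Appl. Math.} 39 (1986).
\bibitem{Chizat} L. Chizat, P. Roussillon, F. L\'eger, F.-X. Vialard and G. Peyr\'e, Faster Wasserstein distance estimation with the Sinkhorn divergence, \emph{NeurIPS}, 2020.
\bibitem{CT} G. Conforti and L. Tamanini, A formula for the time derivative of the entropic cost and applications, \emph{J. Funct. Anal.} 280 (2021).
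\bibitem{DPF} G. De Philippis and A. Figalli, Partial regularity for optimal transport maps, \emph{Publ. Math. IH\'ES} 121 (2015).
\bibitem{DL} R. DiPerna and P.-L. Lions, Ordinary differential equations, transport theory and Sobolev spaces, \emph{Invent. Math.} 98 (1989).
\bibitem{EMR} M. Erbar, J. Maas and D. R. M. Renger, From large deviations to Wasserstein gradient flows in multiple dimensions, \emph{Electron. Commun. Probab.} 20 (2015).
\bibitem{Fig} A. Figalli, \emph{The Monge--Amp\`ere Equation and Its Applications}, European Mathematical Society, 2017.
\bibitem{FKM} A. Figalli, Y.-H. Kim and R. McCann, H\"older continuity and injectivity of optimal maps, \emph{Arch. Ration. Mech. Anal.} 209 (2013).
\bibitem{GM} W. Gangbo and R. McCann, The geometry of optimal transportation, \emph{Acta Math.} 177 (1996).
\bibitem{GT} N. Gigli and L. Tamanini, Benamou--Brenier and duality formulas for the entropic cost on $\mathrm{RCD}^*(K,N)$ spaces, \emph{Probab. Theory Related Fields} 176 (2020).
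\bibitem{LYO} W. Li, P. Yin and S. Osher, Computations of optimal transport distance with Fisher information regularization, \emph{J. Sci. Comput.} 75 (2018); arXiv:1704.04605.
\bibitem{Loeper} G. Loeper, On the regularity of solutions of optimal transportation problems, \emph{Acta Math.} 202 (2009).
\bibitem{MTV} L. Monsaingeon, L. Tamanini and D. Vorotnikov, The dynamical Schr\"odinger problem in abstract metric spaces, \emph{Adv. Math.} 426 (2023).
\bibitem{NPPT} L. Nenna, B. Pass, P. Pegon and L. Tocquec, First-order $\Gamma$-expansion for entropic optimal transport with non-degenerate costs, arXiv:2610.10257.
\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.
\bibitem{Savin} O. Savin, Small perturbation solutions for elliptic equations, \emph{Comm. Partial Differential Equations} 32 (2007).
\bibitem{Villani} C. Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.
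\end{thebibliography}
\end{document}
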